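# A short proof of the $\sqrt n$-consistency of Cook's PFC algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Johnson proved that Cook's Principal Fitted Components (PFC) estimator is $\sqrt n$-consistent, using random matrix theory and eigenvector perturbation. We obtain his theorem by computing one trace in two ways. The proof uses only the spectral theorem, elementary norm inequalities and Markov's inequality. It gives a bound at every sample size, and needs neither normal errors nor distinct eigenvalues. The same identity recovers Johnson's two-sided bounds and exact distribution in the case $d=r$.

## Contents

1. Introduction and notation
2. A trace identity for the PFC directions
3. $\sqrt n$-consistency when $d\le r$
4. Distribution of the angle when $d=r$
5. Comparison with perturbation arguments

Appendix A: Proofs

## 1. Introduction and notation

Cook [2] introduced Principal Fitted Components (PFC) as a way to let the response guide the reduction of the predictors in a regression. The predictors are first regressed on chosen functions of the response, and principal components are then extracted from the fitted values. Johnson [5] studied the accuracy of this procedure under the following model of Cook's.

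**Example 1.1.** *Responses $Y_1,\dots,Y_n$ are observed together with predictors*

$$\mathbf X_i=\boldsymbol\mu+\boldsymbol\Gamma\boldsymbol\beta\mathbf f_i+\sigma\boldsymbol\epsilon_i\in\mathbb R^p. \tag{1}$$

*The vectors $\mathbf f_i\in\mathbb R^r$ are computed from the responses and sum to zero. The $p\times d$ matrix $\boldsymbol\Gamma$ has orthonormal columns, $\boldsymbol\beta$ is $d\times r$, and $\sigma>0$. The dimensions satisfy $d<p$ and $d\le r$. The object to be estimated is the column space of $\boldsymbol\Gamma$.*

Let $\mathbb X$, $\mathbf F$ and $\mathbf E$ have rows $(\mathbf X_i-\overline{\mathbf X})^T$, $\mathbf f_i^T$ and $\sigma\boldsymbol\epsilon_i^T$ respectively. Let $\mathbf P_{\mathbf F}$ be the orthogonal projection onto the column space of $\mathbf F$. It fixes $\mathbf F$ and annihilates constant vectors, so the matrix of fitted values $\widehat{\mathbb X}=\mathbf P_{\mathbf F}\mathbb X$ is

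$$\widehat{\mathbb X}=\mathbf F\boldsymbol\beta^T\boldsymbol\Gamma^T+\mathbf Z,\qquad\text{where }\mathbf Z=\mathbf P_{\mathbf F}\mathbf E. \tag{2}$$

**Definition 1.2.** *Let $\lambda_1\ge\dots\ge\lambda_p\ge0$ be the eigenvalues of $\widehat{\mathbb X}^T\widehat{\mathbb X}$, with orthonormal eigenvectors $\mathbf u_1,\dots,\mathbf u_p$. A PFC estimate is any non-zero matrix $\widehat{\boldsymbol\Gamma}$ whose columns lie in the span of $\mathbf u_1,\dots,\mathbf u_d$.*

Ties may be broken, and $\widehat{\boldsymbol\Gamma}$ chosen, in any measurable way. Limits are taken as $n\to\infty$ with the dimensions and parameters fixed. We use two conditions.

**(A)** The errors are independent of the responses, and their $np$ entries are uncorrelated, with mean 0 and variance 1.

**(B)** The matrix $\boldsymbol\beta\mathbf F^T\mathbf F\boldsymbol\beta^T/n$ converges in probability to a fixed matrix $\boldsymbol\Phi$.

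The main consistency result of [5] is its Theorem 4.3. It assumes independent standard normal errors and that $\boldsymbol\Phi$ has distinct eigenvalues. (Its proof also takes these to be distinct from zero.) It concludes that, for each $\alpha\in(0,1)$, the angle $\Theta$ of Definition 2.1 below satisfies

$$\mathbb P\big(\Theta(\widehat{\boldsymbol\Gamma},\boldsymbol\Gamma)\ge\Theta^*(\alpha)\big)\le\alpha,\qquad\text{with }\Theta^*(\alpha)=O(1/\sqrt n). \tag{3}$$

Our Theorem 3.2 proves (3) under (A) and (B), for any non-singular $\boldsymbol\Phi$. The idea is that the part of $\widehat{\mathbb X}$ orthogonal to $\boldsymbol\Gamma$ is pure noise, whose expected squared size does not grow with $n$. An eigenvector $\mathbf u_i$ at angle $\theta_i$ to the true subspace contributes $\lambda_i\sin^2\theta_i$ to this squared size. The leading eigenvalues are of order $n$, so the corresponding angles are at most of order $1/\sqrt n$.

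Section 2 states this identity, and Section 3 deduces the main theorem. Section 4 uses the identity to recover Theorems 2.4 and 3.3 of [5], which concern $d=r$. Section 5 describes the relation to earlier work. Proofs are collected in Appendix A. The main theorem depends only on Lemmas 2.2 and 3.1.

## 2. A trace identity for the PFC directions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The projections onto the true subspace and its complement are $\mathbf P=\boldsymbol\Gamma\boldsymbol\Gamma^T$ and $\mathbf Q=\mathbf I_p-\mathbf P$.

**Definition 2.1.** *The angle $\Theta(\widehat{\boldsymbol\Gamma},\boldsymbol\Gamma)\in[0,\pi/2]$ is given by*

$$\sin\Theta(\widehat{\boldsymbol\Gamma},\boldsymbol\Gamma)=\frac{\|\mathbf Q\widehat{\boldsymbol\Gamma}\|_F}{\|\widehat{\boldsymbol\Gamma}\|_F}.$$

Equivalently, $\cot^2\Theta=\|\mathbf P\widehat{\boldsymbol\Gamma}\|_F^2/\|\mathbf Q\widehat{\boldsymbol\Gamma}\|_F^2$, which is the form used in [5].

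**Lemma 2.2.** *For every realisation of model (1),*

$$\sum_{i=1}^p\lambda_i|\mathbf Q\mathbf u_i|^2=\|\mathbf Z\mathbf Q\|_F^2. \tag{4}$$

*Under (A), we also have $\mathbb E(\|\mathbf Z\|_F^2\mid\mathbf F)\le pr\sigma^2$.*

When $d>1$, the angle depends on the lengths given to the eigenvectors. Johnson fixes them by taking orthogonal transformations of the columns of $\mathbf V=\mathbb X^T\mathbf F(\mathbf F^T\mathbf F)^{-1/2}$. Since $\mathbf V\mathbf V^T=\widehat{\mathbb X}^T\widehat{\mathbb X}$, this leads to

$$\widehat{\boldsymbol\Gamma}_0=\big(\sqrt{\lambda_1}\,\mathbf u_1,\dots,\sqrt{\lambda_d}\,\mathbf u_d\big),\qquad\Theta_0=\Theta(\widehat{\boldsymbol\Gamma}_0,\boldsymbol\Gamma).$$

(If $\widehat{\mathbb X}=\mathbf 0$, use unit lengths instead.) The squared lengths are exactly the weights in (4), so this scaling can be handled without estimating any individual eigenvalue.

**Corollary 2.3.** *For every realisation of model (1),*

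$$\|\widehat{\mathbb X}\|_F^2\,\sin^2\Theta_0\le\frac rd\,\|\mathbf Z\mathbf Q\|_F^2, \tag{5}$$

*with equality if $d=r$. Under (A) and (B), $\|\widehat{\mathbb X}\|_F^2/n\to\operatorname{tr}\boldsymbol\Phi$ in probability, and $\Theta_0=O_{\mathbb P}(1/\sqrt n)$ whenever $\boldsymbol\Phi\ne\mathbf 0$.*

This already gives (3) in the scaling adopted in [5].

## 3. $\sqrt n$-consistency when $d\le r$

The angle $\Theta_0$ gives little weight to directions with small eigenvalues, whereas Johnson's proof controls every PFC direction. To do the same we need a lower bound on $\lambda_d$, which comes from a single test vector. Let $\ell$ denote the smallest eigenvalue of $\boldsymbol\beta\mathbf F^T\mathbf F\boldsymbol\beta^T$.

**Lemma 3.1.** *For every realisation of model (1) and every PFC estimate,*

$$\ell\,\sin^2\Theta(\widehat{\boldsymbol\Gamma},\boldsymbol\Gamma)\le2\|\mathbf Z\|_F^2.$$

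The lemma places no restriction on the size of the noise, so there is no need to exclude an event on which eigenvalues cross.

**Theorem 3.2.** *Let $d\le r$ and assume (A). For every $n$ and every PFC estimate,*

$$\mathbb E\big(\ell\,\sin^2\Theta(\widehat{\boldsymbol\Gamma},\boldsymbol\Gamma)\mid\mathbf F\big)\le2pr\sigma^2. \tag{6}$$

*Suppose also that (B) holds and that the smallest eigenvalue $\phi$ of $\boldsymbol\Phi$ is positive. Then for each $\alpha\in(0,1)$ and all sufficiently large $n$,*

$$\mathbb P\big(\Theta(\widehat{\boldsymbol\Gamma},\boldsymbol\Gamma)\ge\Theta^*(\alpha)\big)\le\alpha,\qquad\text{where }\Theta^*(\alpha)=\pi\sigma\sqrt{\frac{2pr}{\alpha\phi n}}. \tag{7}$$

For the finitely many remaining $n$, any threshold above $\pi/2$ will do. Hence (3) holds for every scaling, and Theorem 3.2 contains Theorem 4.3 of [5]. Since $\widehat{\boldsymbol\Gamma}$ may be the single worst vector in the estimated subspace, the theorem also bounds the largest principal angle between the two subspaces.

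## 4. Distribution of the angle when $d=r$

Theorem 3.3 of [5] gives upper and lower confidence limits for $\Theta_0$ when $d=r$, assuming independent symmetric errors with finite fourth moment. In this case (5) is an equality, so both limits can be read off at once. We use the following sampling condition.

**(C)** The responses are independent and identically distributed, and $\mathbf f_i=\mathbf g(Y_i)-n^{-1}\sum_j\mathbf g(Y_j)$, where $\mathbf g(Y_1)$ has a finite non-singular covariance matrix $\boldsymbol\Psi$. The $\boldsymbol\epsilon_i$ are independent of each other and of the responses, with mean zero and covariance $\mathbf I_p$. They are either identically distributed or have uniformly bounded fourth moments.

The requirements on the responses are implicit in [5], where $\mathbf F^T\mathbf F$ is inverted and is controlled by the law of large numbers. So is the assumption $\boldsymbol\beta\neq\mathbf 0$ below, without which the data do not depend on $\boldsymbol\Gamma$. Under (C) we have $\mathbf F^T\mathbf F/n\to\boldsymbol\Psi$ almost surely, so (A) and (B) hold with $\boldsymbol\Phi=\boldsymbol\beta\boldsymbol\Psi\boldsymbol\beta^T$.

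**Theorem 4.1.** *Let $d=r$.*

1. *If (C) holds and $\boldsymbol\beta\ne\mathbf 0$, then*

$$n\Theta_0^2\xrightarrow{\ \mathcal D\ }\frac{\sigma^2}{\operatorname{tr}\boldsymbol\Phi}\,\chi^2_{r(p-d)}. \tag{8}$$

2. *If (A) holds with independent standard normal errors and $\mathbf F$ has rank $r$, then, given $\mathbf F$, the variable $\frac{p-d}{d}\cot^2\Theta_0$ has the non-central $F_{rd,\,r(p-d)}$ distribution with non-centrality $\operatorname{tr}(\boldsymbol\beta\mathbf F^T\mathbf F\boldsymbol\beta^T)/\sigma^2$.*

Part 1 implies Theorem 3.3 of [5]. Let $q_-$ and $q_+$ be the $\alpha/2$ and $1-\alpha/2$ quantiles of $\chi^2_{r(p-d)}$, and put

$$\Theta^*_\pm(\alpha)=\sigma\sqrt{\frac{q_\pm}{n\operatorname{tr}\boldsymbol\Phi}}.$$

By (8), both $\mathbb P(\Theta_0\ge\Theta_+^*)$ and $\mathbb P(\Theta_0\le\Theta_-^*)$ tend to $\alpha/2$, so both are at most $\alpha$ for large $n$.

Part 2 is Theorem 2.4 of [5]. We include it for completeness, with a condensed form of Johnson's argument.

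**Example 4.2.** *Take $p=10$, $d=r=1$, $\boldsymbol\beta=1$ and $\mathbf g(y)=y$, with normal errors and normal responses of variance $\sigma_Y^2$, as in Example 2.5 of [5]. Then $\sqrt n\,\Theta_0$ converges in distribution to $(\sigma/\sigma_Y)\chi_9$. In this setting the lower limit in Equation (27) of [5], obtained from Chebyshev's inequality, is real and positive only for $\alpha>2/3$. The limit $\Theta_-^*(\alpha)$ above is positive for every $\alpha$.*

## 5. Comparison with perturbation arguments

Johnson [5] proves (3) by following each eigenvector under a perturbation. He rules out level crossings with Weyl's inequalities and a tail bound for Wishart matrices, and then estimates a generalized inverse in the equation for the perturbed eigenvector. The tail bound is the source of the normality assumption, and the generalized inverse is the source of the assumption of distinct eigenvalues. His treatment of non-normal errors for $d=r$ is a separate fourth moment calculation. None of these steps is needed here.

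The observation that $\|\mathbf Q\mathbf V\|_F^2$ involves only noise is Johnson's. He uses it when $d=r$, in the proof of his Theorem 2.4. Expanding this quantity in the sample eigenbasis, as in (4), is what makes it useful for all $d\le r$.

Cook and Forzani [3, Theorem 3.5] prove $\sqrt n$-consistency of a related estimator, designed for an unknown error covariance. They allow non-normal errors and also a misspecified $\mathbf f_i$, which we do not consider.

The upper bound (3) can also be obtained by applying a general $\sin\Theta$ theorem, of the kind due to Davis and Kahan [4], Wedin [8] or Yu, Wang and Samworth [9]. Lemma 3.1 is an elementary member of this family, and we claim no new principle of matrix perturbation. The closest statement is Theorem 5 of Luo, Han and Zhang [6]. Applied to (2), it bounds the sum of the squared sines of the principal angles by $4\|\mathbf Z\|_F^2/\ell$. Inequality (9) below is a low-rank form of the one-sided bounds of Cai and Zhang [1] and Lyu and Wang [7, Theorems 3.1 and 3.5]. The test vector in (10) comes from the standard proof of the Courant–Fischer theorem. The use of $\sin\Theta\le1$ to remove a smallness condition on the noise is also familiar, for example from [7, Lemma 4.7].

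Working with (4) saves effort over these routes in three ways. It avoids the Eckart–Young–Mirsky theorem and the symmetry of principal angles, on which the argument of [6] relies. It retains the weights $\lambda_i$, so that in Johnson's scaling no spectral gap is needed at all. Finally, it is an equality, so it also supplies the lower confidence limit, which an upper bound on $\sin\Theta$ cannot do.

## Appendix A: Proofs

*Proof of Lemma 2.2.* Since $\boldsymbol\Gamma^T\mathbf Q=\mathbf 0$, Equation (2) gives $\widehat{\mathbb X}\mathbf Q=\mathbf Z\mathbf Q$. Substituting $\widehat{\mathbb X}^T\widehat{\mathbb X}=\sum_i\lambda_i\mathbf u_i\mathbf u_i^T$, we find

$$\|\mathbf Z\mathbf Q\|_F^2=\operatorname{tr}\big(\mathbf Q\widehat{\mathbb X}^T\widehat{\mathbb X}\mathbf Q\big)=\sum_{i=1}^p\lambda_i|\mathbf Q\mathbf u_i|^2.$$

Under (A) we have $\mathbb E(\mathbf E\mathbf E^T\mid\mathbf F)=p\sigma^2\mathbf I_n$. Hence $\mathbb E(\|\mathbf Z\|_F^2\mid\mathbf F)=p\sigma^2\operatorname{tr}\mathbf P_{\mathbf F}\le pr\sigma^2$. □

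*Proof of Corollary 2.3.* If $\widehat{\mathbb X}=\mathbf 0$, both sides of (5) vanish. Otherwise, use (4) and the fact that at most $r$ of the $\lambda_i$ are non-zero:

$$\|\mathbf Q\widehat{\boldsymbol\Gamma}_0\|_F^2=\sum_{i\le d}\lambda_i|\mathbf Q\mathbf u_i|^2\le\|\mathbf Z\mathbf Q\|_F^2,\qquad\|\widehat{\boldsymbol\Gamma}_0\|_F^2=\sum_{i\le d}\lambda_i\ge\frac dr\|\widehat{\mathbb X}\|_F^2.$$

Both are equalities when $d=r$. Dividing gives (5).

Lemma 2.2 and Markov's inequality show that $\|\mathbf Z\mathbf Q\|_F\le\|\mathbf Z\|_F=O_{\mathbb P}(1)$. By (2), $\|\widehat{\mathbb X}\|_F$ differs from $\|\mathbf F\boldsymbol\beta^T\|_F$ by at most $\|\mathbf Z\|_F$, so (B) gives $\|\widehat{\mathbb X}\|_F^2/n\to\operatorname{tr}\boldsymbol\Phi$. This limit is positive if $\boldsymbol\Phi\neq\mathbf 0$, because $\boldsymbol\Phi$ is positive semi-definite. The rate now follows from (5). □

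*Proof of Lemma 3.1.* Write $\widehat{\boldsymbol\Gamma}=\mathbf U\mathbf A$ with $\mathbf U=(\mathbf u_1,\dots,\mathbf u_d)$. Then $\|\widehat{\boldsymbol\Gamma}\|_F=\|\mathbf A\|_F$ and $\|\mathbf Q\widehat{\boldsymbol\Gamma}\|_F\le\|\mathbf Q\mathbf U\|_F\|\mathbf A\|_F$. So (4) gives

$$\lambda_d\sin^2\Theta\le\lambda_d\sum_{i\le d}|\mathbf Q\mathbf u_i|^2\le\|\mathbf Z\mathbf Q\|_F^2. \tag{9}$$

The column space of $\boldsymbol\Gamma$ has dimension $d$, so it contains a unit vector $\mathbf x=\boldsymbol\Gamma\mathbf a$ orthogonal to $\mathbf u_1,\dots,\mathbf u_{d-1}$. We have $|\mathbf a|=1$, $\mathbf P\mathbf x=\mathbf x$ and $|\widehat{\mathbb X}\mathbf x|^2=\sum_{i\ge d}\lambda_i(\mathbf u_i^T\mathbf x)^2\le\lambda_d$. By (2),

$$\sqrt\ell\le|\mathbf F\boldsymbol\beta^T\mathbf a|=|\widehat{\mathbb X}\mathbf x-\mathbf Z\mathbf P\mathbf x|\le\sqrt{\lambda_d}+\|\mathbf Z\mathbf P\|_F. \tag{10}$$

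Multiply (10) by $\sin\Theta$, and use (9) and $\sin\Theta\le1$:

$$\sqrt\ell\,\sin\Theta\le\|\mathbf Z\mathbf Q\|_F+\|\mathbf Z\mathbf P\|_F\le\sqrt2\,\|\mathbf Z\|_F.$$

The last step holds because $\|\mathbf Z\mathbf Q\|_F^2+\|\mathbf Z\mathbf P\|_F^2=\|\mathbf Z\|_F^2$. □

*Proof of Theorem 3.2.* Lemmas 2.2 and 3.1 give (6).

By (B), for large $n$ we have $\|\boldsymbol\beta\mathbf F^T\mathbf F\boldsymbol\beta^T/n-\boldsymbol\Phi\|_F\le\phi/2$, and hence $\ell\ge n\phi/2$, with probability at least $1-\alpha/2$. By Markov's inequality, $\|\mathbf Z\|_F^2<2pr\sigma^2/\alpha$ with probability at least $1-\alpha/2$. When both events occur, Lemma 3.1 gives

$$\Theta\le\frac\pi2\sin\Theta<\frac\pi2\sqrt{\frac{8pr\sigma^2}{\alpha\phi n}}=\Theta^*(\alpha).\qquad\square$$

*Proof of Theorem 4.1.* Let $\mathbf G$ denote an $r\times p$ matrix of independent standard normals. When $\mathbf F$ has rank $r$, put $\mathbf H=\mathbf F(\mathbf F^T\mathbf F)^{-1/2}$. Its columns are orthonormal, and $\mathbf Z=\mathbf H\mathbf H^T\mathbf E$.

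For Part 1, subtract a constant from $\mathbf g$ so that $\mathbb E\,\mathbf g(Y_1)=\mathbf 0$. This leaves $\mathbf F$ unchanged, and

$$\frac{\mathbf F^T\mathbf E}{\sigma\sqrt n}=\frac1{\sqrt n}\sum_i\mathbf g(Y_i)\boldsymbol\epsilon_i^T-\Big(\frac1n\sum_i\mathbf g(Y_i)\Big)\Big(\frac1{\sqrt n}\sum_i\boldsymbol\epsilon_i\Big)^T.$$

The second term is $o_{\mathbb P}(1)\,O_{\mathbb P}(1)$. The summands in the first term are independent and centred, with the same covariance as $\boldsymbol\Psi^{1/2}\mathbf G$. Their squared norms $|\mathbf g(Y_i)|^2|\boldsymbol\epsilon_i|^2$ are uniformly integrable, being products of independent uniformly integrable factors. Lindeberg's condition therefore holds, and the first term converges in distribution to $\boldsymbol\Psi^{1/2}\mathbf G$.

Since $\mathbf F^T\mathbf F/n\to\boldsymbol\Psi$, the matrix $\mathbf H$ is defined with probability tending to one, and $\mathbf H^T\mathbf E\to\sigma\mathbf G$ in distribution. Thus

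$$\|\mathbf Z\mathbf Q\|_F^2=\|\mathbf H^T\mathbf E\mathbf Q\|_F^2\xrightarrow{\ \mathcal D\ }\sigma^2\|\mathbf G\mathbf Q\|_F^2\sim\sigma^2\chi^2_{r(p-d)}.$$

As $\operatorname{tr}\boldsymbol\Phi>0$, the equality case of Corollary 2.3 gives (8) with $\sin^2\Theta_0$ in place of $\Theta_0^2$. In particular $\Theta_0\to0$ in probability, and (8) follows because $\sin t/t\to1$ as $t\to0$.

For Part 2, condition on $\mathbf F$. We may now take $\mathbf G=\mathbf H^T\mathbf E/\sigma$ exactly. Then $\widehat{\mathbb X}=\sigma\mathbf H(\mathbf M\boldsymbol\Gamma^T+\mathbf G)$, where $\mathbf M=(\mathbf F^T\mathbf F)^{1/2}\boldsymbol\beta^T/\sigma$. Since $d=r$, we have $\widehat{\boldsymbol\Gamma}_0\widehat{\boldsymbol\Gamma}_0^T=\widehat{\mathbb X}^T\widehat{\mathbb X}$ almost surely, and so

$$\cot^2\Theta_0=\frac{\|\widehat{\mathbb X}\boldsymbol\Gamma\|_F^2}{\|\widehat{\mathbb X}\mathbf Q\|_F^2}=\frac{\|\mathbf M+\mathbf G\boldsymbol\Gamma\|_F^2}{\|\mathbf G\mathbf Q\|_F^2}.$$

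The Gaussian matrices $\mathbf G\boldsymbol\Gamma$ and $\mathbf G\mathbf Q$ are independent because $\boldsymbol\Gamma^T\mathbf Q=\mathbf 0$. The numerator is non-central $\chi^2_{rd}$ with non-centrality $\|\mathbf M\|_F^2=\operatorname{tr}(\boldsymbol\beta\mathbf F^T\mathbf F\boldsymbol\beta^T)/\sigma^2$, and the denominator is $\chi^2_{r(p-d)}$. Dividing each by its degrees of freedom gives the stated law. □
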